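# Motion Planning for Multiple Convex Robots of Different Shapes and Sizes with Revolving Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a decoupled, polynomial-time algorithm for any number of convex polyhedral robots that translate and rotate among polyhedral obstacles in $\mathbb{R}^d$, for fixed $d\geqslant 2$. No bound is placed on the aspect ratios of the robots or on the ratios of their sizes. We assume that after inflating the robots by the factor $2d+6$ (by $8$ if they are centrally symmetric), start and target placements of different robots do not overlap, and each robot can reach its target when it is alone. We prove that a joint solution then always exists. For balls of arbitrary radii the factor $2$ suffices, which is optimal. Thus, when start and target placements of different robots do not overlap, one can efficiently either certify that there is no solution or find one for robots shrunk by a constant factor. For fat robots we obtain this conclusion even when starts overlap targets. Finally, we show that for rectangles in the plane the same task is PSPACE-hard for every factor below $2$, and for every constant factor if starts may overlap targets.

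## 1 Introduction

A path for a single rigid robot among obstacles can be found in polynomial time. When many robots share the workspace the problem becomes PSPACE-hard, although each of them may have an obvious path of its own. It is natural to ask how much spare room makes this difficulty disappear.

For congruent balls a good deal is known. Fleets that mix sizes and shapes raise new difficulties. A large robot may run into arbitrarily many small ones at once, and a path may be crossed by arbitrarily many thin robots, each confined to its own slot. We show that a constant factor of spare room is nevertheless enough, provided that the start and target placements are separated.

### 1.1 Previous Work

The classical hardness results concern robots of different sizes. Hopcroft, Schwartz and Sharir [14] proved PSPACE-hardness for rectangles, and Spirakis and Yap [18] proved NP-hardness for discs. PSPACE-hardness was later extended to dominoes [13] and to unit discs [1].

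Efficient algorithms for many robots among obstacles rely on separation assumptions. For unlabeled unit discs, see [3,7,11]. The starting point of this work is the algorithm of Solomon and Halperin [17] for labeled unit balls. It requires a *revolving area* of radius 2 at every start and target position, in which a waiting robot retracts from a passing one. Agarwal, Geft, Halperin and Taylor [4] approximate the total path length in the planar version of this model. Farhana, Filtser and Goldshtein [11] show that unit discs at distance 2 from the obstacles need only be at distance 2 from each other. All these results are for congruent discs or balls. Solomon and Halperin [17, Section 8] ask for an extension to other shapes, and in particular to balls of different radii, and for the smallest revolving areas that suffice.

Alt et al. [6] measured the tightness of a single-robot problem by scaling the robot, and Abrahamsen and Halperin [2] ask for an interpolation of a similar kind between easy and hard multi-robot instances. Without obstacles, convex bodies can always be taken apart by a simultaneous dilation (see Dawson [10]), although in $\mathbb{R}^3$ it may be impossible to do so with two hands [16]. For a fixed number of robots there are exact [15] and approximation [5] algorithms.

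### 1.2 Contribution

We take the revolving area of a robot to be the robot itself, inflated by a factor $\lambda$. We assume that the revolving areas avoid the obstacles, and that those of different robots do not overlap. We also assume that each robot has a path along which its inflated copy avoids the obstacles whenever it overlaps another robot's revolving area.

Our main result (Theorem 1) is that for arbitrary convex polytopes, $\lambda=2d+6$ guarantees a solution, which can be found in polynomial time. In the plane this is $\lambda=10$. For centrally symmetric polytopes $\lambda=8$ suffices in every dimension. Non-convex robots, such as simple polygons, are covered when the assumptions hold for their convex hulls.

For translating balls of arbitrary radii we determine the best factor exactly: it is $2$ (Theorem 2). The same holds for axis-parallel cubes of different sizes. The areas proposed in [17] grow with the radius of the largest robot, whereas ours depend only on their owners.

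These theorems yield an algorithm that either certifies that there is no solution or finds one for robots shrunk by a constant factor. Its only requirement is that start and target placements of different robots do not overlap (Corollary 2). For fat robots this requirement can be dropped (Theorem 3). In general it cannot: without it the task is PSPACE-hard for every constant factor, and with it for every factor below 2 (Theorem 4).

**Remark** Unlike [17], we do not allow revolving areas to overlap, and we ask for clearance along parts of the paths. Once sizes differ, some such clearance is unavoidable. A unit disc cannot traverse a corridor of width 2 between two rooms if the corridor holds more discs of radius $1/2$ than the rooms can take. Corollary 1 gives a version whose assumptions concern only the start and target placements. We make no claim about path lengths.

## 2 Algorithmic Framework

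### 2.1 Preliminaries and Assumptions

The dimension $d\geqslant2$ is fixed, and the workspace $\mathcal W\subseteq\mathbb R^d$ is a closed polyhedral set. A *body* is a compact convex set with non-empty interior. Two bodies *overlap* if their interiors meet.

Robot $i$, for $1\leqslant i\leqslant m$, is a body $R_i$ that contains the origin. Unless stated otherwise, it is a polytope. A *placement* is a rigid motion $g$, at which the robot occupies $g(R_i)$. An instance specifies start placements $s_i$, at which the robots lie in $\mathcal W$ and do not overlap, and target placements $t_i$ with the same properties. A *solution* is a continuous motion from the starts to the targets that is *collision-free*, meaning that the robots stay in $\mathcal W$ and never overlap. To *shrink* the robots by $c$ is to replace each $R_i$ by $R_i/c$.

The *revolving areas* of robot $i$ are $s_i(\lambda R_i)$ and $t_i(\lambda R_i)$. We assume the following.

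- **(A1)** All revolving areas lie in $\mathcal W$, and those of different robots do not overlap.
- **(A2)** For each $i$ there is a path $\gamma_i$ from $s_i$ to $t_i$ such that every placement $g$ on it satisfies $g(R_i)\subseteq\mathcal W$, and also satisfies $g(\lambda R_i)\subseteq\mathcal W$ if $g(\lambda R_i)$ overlaps a revolving area of another robot.

The placements permitted by (A2) form a semi-algebraic set, so we take the paths to be semi-algebraic.

Let $\kappa=1/3$ if all robots are centrally symmetric, and $\kappa=1/(d+2)$ otherwise. Put
$$\lambda=\frac2\kappa+2,\qquad \delta=\frac1\lambda,\qquad \beta=\frac\delta\kappa .$$
Then $\lambda$ is $8$ or $2d+6$, respectively, and
$$\beta+\delta=\tfrac12,\qquad 2\delta\leqslant\kappa. \tag{1}$$

For a body $K$, a point $p\in K$ and $0<a\leqslant1$, we call
$$K[p,a]:=(1-a)p+aK$$
an *$a$-copy* of $K$. The $a$-copies are exactly the translates of $aK$ contained in $K$. To *slide* a body is to translate it along a segment. A slide that starts and ends inside a convex set stays inside that set.

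Given a direction $u$, the *height* of a point $x$ is $\langle u,x\rangle$. We write $\operatorname{top}K$ and $\operatorname{bot}K$ for the extreme heights in $K$, and $w(K)$ for their difference. A body $X$ is *above* a body $Y$ if $\operatorname{bot}X\geqslant\operatorname{top}Y$. They do not overlap if and only if this holds for some $u$. If $p$ is a top point of $K$, then $K[p,a]$ is a highest $a$-copy, and its bottom is at height $\operatorname{top}K-a\,w(K)$.

The *core* of $K$ is $K[z,\kappa]$, where $z$ is the centroid of $K$. Our first lemma shows that a revolving area always has a $\kappa$-copy inside or outside any given body.

**Lemma 1.** *Let $A$ be a revolving area with core $C$. In every direction, a highest $\kappa$-copy of $A$ is above $C$. Consequently, if $M$ is a body and $C\not\subseteq\operatorname{int}M$, then $A$ has a vertex $p$ such that $A[p,\kappa]$ does not overlap $M$.*

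*Proof.* Put the origin at the centroid of $A$. Then $-A\subseteq dA$ by Minkowski's centroid inequality [9], and $-A=A$ in the symmetric case. In both cases $w(A)\leqslant(1/\kappa-1)\operatorname{top}A$. Hence
$$\operatorname{top}A-\kappa\, w(A)\geqslant\kappa\operatorname{top}A=\operatorname{top}C .$$
If some point of $C$ is not in $\operatorname{int}M$, separating it from $M$ gives a direction with $\operatorname{top}C\geqslant\operatorname{top}M$. Let $p$ be a top vertex of $A$ in this direction. ∎

### 2.2 Algorithm Overview

As in [17], the robots travel one at a time, in an arbitrary order. We call the traveling robot the *mover*. Every other robot $j$ waits at its start or at its target. Let $A_j$ be its revolving area there, and $C_j$ the core of $A_j$. Robot $j$ is a $\delta$-copy of $A_j$.

Let $M$ be the inflated mover. By Lemma 1, each waiting robot can retract to a vertex of its area, clear of $M$, unless its core lies in $M$. The robots of the second kind are carried along. A single homothety maps all their cores into a small copy of $M$, which we call the *hold*, and the mover stays beside the hold. This is the classical dilation argument [10] run backwards, and it is insensitive to the number and the shapes of the robots involved.

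The difficulty is that these choices change as $M$ advances. A robot may have to cross $M$ to reach another vertex, or enter the hold among robots that are already there. Section 2.3 supplies a two-body maneuver. Section 2.4 uses it to perform each change without any further loss of room, and Section 2.5 assembles the motion.

### 2.3 Revolving Two Bodies

Let $K$ and $L$ be polytopes, possibly overlapping, and let $0<a,b\leqslant1$. A *position* is a non-overlapping pair $(X,Y)$, where $X$ is an $a$-copy of $K$ and $Y$ is a $b$-copy of $L$. For $a,b\leqslant1/2$, a position is *loose* if $X\subseteq X'$ and $Y\subseteq Y'$ for a $2a$-copy $X'$ of $K$ and a $2b$-copy $Y'$ of $L$ that do not overlap. Two positions are *connected* if a sequence of simultaneous slides leads from one to the other through positions.

**Lemma 2.** *(i) If $K=L$ and $a+b\leqslant1$, then any two positions are connected. (ii) If $a,b\leqslant1/2$, then any two loose positions are connected. In both cases the number of slides is at most linear in the number of vertices of $K-L$.*

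*Proof.* Let $P_u$ be the set of positions in which $X$ is above $Y$ in direction $u$. As a set of pairs of translation vectors it is convex, so any two of its members are joined by one slide. Every position lies in some $P_u$. If $P_u$ is non-empty, it contains $(K[p,a],L[q,b])$ for every top point $p$ of $K$ and every bottom point $q$ of $L$.

Suppose first that no $P_u$ is empty, as is the case in (i). Each vertex of $K-L$ has a unique representation $p-q$ with $p\in K$ and $q\in L$. It is a top vertex exactly when $p$ is a top point of $K$ and $q$ is a bottom point of $L$. Thus each vertex determines a position $(K[p,a],L[q,b])$, and every $P_u$ contains such a position. Since $d\geqslant2$, the two ends of an edge of $K-L$ are top vertices in a common direction, so their positions are connected. The graph of a polytope is connected, and therefore so are all positions.

Now suppose, in (ii), that some $P_u$ is empty. In this direction
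$$\operatorname{top}K-a\,w(K)<\operatorname{bot}L+b\,w(L).$$
Given a loose position, slide $X$ to a lowest half-copy of $X'$, and $Y$ to a highest half-copy of $Y'$. Afterwards
$$\operatorname{top}X=\operatorname{top}X'-a\,w(K)\leqslant\operatorname{top}K-a\,w(K),$$
and likewise $\operatorname{bot}Y\geqslant\operatorname{bot}L+b\,w(L)$. So $Y$ is above $X$, and every loose position is connected to the convex set $P_{-u}$. ∎

### 2.4 Retraction

In this section the inflated mover $M\subseteq\mathcal W$ is fixed.

**Definition 1.** *A* label *of a waiting robot $j$ is either a vertex $p$ of $A_j$ or the word* aboard. *The label $p$ is* admissible *if $A_j[p,\kappa]$ does not overlap $M$. The label aboard is admissible if $C_j\subseteq M$.*

*A* state *consists of an admissible label for each waiting robot, together with a $\beta$-copy $H$ of $M$ (the hold) and a $\delta$-copy $X$ of $M$ that do not overlap. In this state:*

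- *the mover occupies $X$;*
- *a robot $j$ with label $p$ occupies $A_j[p,\delta]$, and we say that it is* aside*;*
- *a robot $j$ that is aboard occupies $h(C_j)$, where $h$ is the homothety of ratio $\beta$ that maps $M$ onto $H$.*

Since $\beta\kappa=\delta$, the set $h(C_j)$ is indeed a translate of robot $j$.

Every state is collision-free. The robots that are aside lie in their own areas and do not overlap $M$. Those that are aboard lie in $H$, and are images of non-overlapping cores under one homothety. The mover lies in $M$ and does not overlap $H$.

**Proposition 1.** *Consider two states with the same $M$. Suppose that every robot that is aboard in exactly one of them has a core that touches $\partial M$. Then a collision-free sequence of polynomially many slides leads from one state to the other.*

*Proof.* We describe three reversible operations. Together they allow us to change the labels one at a time and then put $H$ and $X$ in place.

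*(1) Moving the hold.* By Lemma 2(i) with $K=L=M$, the pair $(H,X)$ can be brought to any other such pair. The robots aboard translate with $H$. The motion takes place inside $M$, so it avoids the robots that are aside.

*(2) Changing the vertex.* Let $p$ and $p'$ be admissible for robot $j$, whose current label is $p$. Choose a half-copy $N$ of $M$. By (1) we have $2\beta+2\delta=1$, so a highest $2\beta$-copy and a lowest $2\delta$-copy of $N$ do not overlap. Move $H$ and $X$ to these copies, and from now on treat $N$ and its contents as one rigid body.

Apply Lemma 2(ii) with $K=A_j$, $a=\delta$, $L=M$ and $b=1/2$. The position $(A_j[p,\delta],N)$ is loose, because $A_j[p,2\delta]\subseteq A_j[p,\kappa]$ does not overlap $M$. The same holds for $p'$, so the two positions are connected. During this motion robot $j$ stays in $A_j$ and $N$ stays in $M$. Hence neither meets any other robot that is aside.

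*(3) Boarding.* Suppose that robot $j$ is aside, that $C_j\subseteq M$, and that $o\in C_j\cap\partial M$. Put the origin at $o$, and measure heights along the outer normal of a hyperplane that supports $M$ at $o$. Then $\operatorname{top}C_j=\operatorname{top}M=0$.

Let $p$ be a top vertex of $A_j$ and let $E=A_j[p,\kappa]$. By Lemma 1, $\operatorname{bot}E\geqslant0$, so $p$ is admissible. Use the second operation to give robot $j$ the label $p$. Use the first operation to make $H=M[o,\beta]=\beta M$ and to make $X$ a lowest $\delta$-copy of $M$. Now $h(x)=\beta x$, and
$$\operatorname{top}X=-(1-\delta)\,w(M)\leqslant-\beta\, w(M)=\operatorname{bot}H .$$

Slide robot $j$ from $A_j[p,\delta]$ to $\beta E$, and from there to $\beta C_j$. All three sets are translates of $\delta A_j$. Since $o\in A_j$, we have $\beta A_j\subseteq A_j$. Both slides therefore stay in $A_j$, and avoid the obstacles and the other robots that are aside.

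The first slide stays at non-negative heights, so it avoids everything in $M$. The second slide stays at heights at least $\operatorname{bot}H$, so it avoids the mover. It also stays in $\beta A_j$, whereas a robot $k$ that is aboard lies in $\beta A_k$, and these two bodies do not overlap. At the end robot $j$ occupies $h(C_j)$, so it is aboard. ∎

### 2.5 The Algorithm

Let $i$ be the mover, and let $M(\tau)=\gamma_i(\tau)(\lambda R_i)$ for $\tau\in[0,1]$. Consider the times at which $M(\tau)$ overlaps the area $A_j$ of some waiting robot. They form an open semi-algebraic set, which contains neither $0$ nor $1$ by (A1). Outside this set the mover follows $\gamma_i$ and no other robot moves.

Let $(\tau_0,\tau_1)$ be one of the finitely many components of the set. By (A2), and since $\mathcal W$ is closed, $M(\tau)\subseteq\mathcal W$ throughout $[\tau_0,\tau_1]$. Cut this interval at finitely many *breakpoints*, so that on each open piece the truth value of each of the conditions
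$$C_j\subseteq\operatorname{int}M(\tau),\qquad A_j[p,\kappa]\text{ overlaps }M(\tau) \tag{2}$$
is constant. On each piece, label $j$ aboard if $C_j\subseteq\operatorname{int}M(\tau)$. Otherwise label it by an admissible vertex, which exists by Lemma 1. Admissibility is a closed condition, so the labels remain admissible at the ends of the piece. The motion is as follows.

*At $\tau_0$.* The body $M(\tau_0)$ overlaps no $A_j$, so no robot is aboard on the first piece. We reach a state with the labels of this piece by sliding each waiting robot inside its area and the mover inside $M(\tau_0)$.

*Along a piece.* We keep $H$ and $X$ rigidly attached to $M(\tau)$. The homothety $h$ then varies continuously, so the robots aboard translate continuously. At every moment the robots are in a state, and hence there is no collision.

*At a breakpoint $\tau$.* Suppose that robot $j$ is aboard on exactly one of the two adjacent pieces. Then $C_j\subseteq M(\tau)$. However, $C_j\not\subseteq\operatorname{int}M(\tau)$, since this condition is open and would otherwise hold on both pieces. So $C_j$ touches $\partial M(\tau)$, and Proposition 1 takes us to a state with the labels of the next piece.

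*At $\tau_1$.* Again no robot is aboard. The waiting robots slide back to their places, and the mover slides inside $M(\tau_1)$ to the placement $\gamma_i(\tau_1)$.

## 3 General Analysis

**Theorem 1.** *Let the robots be convex polytopes in $\mathbb R^d$, for fixed $d\geqslant2$. Let $\lambda=2d+6$, or $\lambda=8$ if all robots are centrally symmetric. If (A1) and (A2) hold, then there is a solution. The assumptions can be tested, and a solution computed, in polynomial time. If the paths $\gamma_i$ use only translations, then so does the solution.*

*Proof.* Section 2.5 takes one robot to its target and returns all the others to where they were. We apply it $m$ times. Only the mover ever rotates, and it does so only together with $M(\tau)$.

For the running time we use the fact that, with a fixed number of real variables, quantifier elimination, finding a point of a semi-algebraic set, and finding a path between two of its points (or reporting that none exists) take polynomial time [8,15]. The permitted placements in (A2), the conditions (2), and the directions with $P_u=\emptyset$ in Lemma 2 are all defined by formulas of polynomial size in a fixed number of variables. Hence the paths and the breakpoints are computed in polynomial time. At each breakpoint Proposition 1 contributes polynomially many slides.

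Finally, the first operation of Proposition 1 lets us use the same $H$ and $X$, relative to the mover's frame, on all pieces. The computation at a breakpoint then involves no other breakpoint, so algebraic degrees do not accumulate. ∎

With more room between the revolving areas and the obstacles, the algorithm is complete in the sense of [17].

**Corollary 1.** *Let the robots and $\lambda$ be as in Theorem 1, and let $D$ be the largest diameter of a robot. Suppose that (A1) holds and that every revolving area is at distance at least $\lambda D$ from the obstacles. Then there is a solution if and only if each robot can reach its target when it is alone. This can be decided, and a solution found, in polynomial time.*

*Proof.* An inflated robot has diameter at most $\lambda D$, so it lies in $\mathcal W$ whenever it overlaps a revolving area. Thus any collision-free single-robot paths satisfy (A2). ∎

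We call an instance *separated* if $s_i(R_i)$ and $t_j(R_j)$ do not overlap for $i\ne j$. They may touch each other and the obstacles.

**Corollary 2.** *Given a separated instance, with robots and $\lambda$ as in Theorem 1, one can in polynomial time either report correctly that it has no solution, or compute a solution for the robots shrunk by $\lambda$.*

*Proof.* If some robot cannot reach its target alone, there is no solution. Otherwise the shrunk robots satisfy (A1) and (A2). ∎

## 4 The Case of Balls of Different Radii

Let $\|\cdot\|$ be the Euclidean norm or a polyhedral norm, and write $B(x,r)$ for its closed balls. In this section robot $i$ is a translating ball of radius $r_i$, and $\lambda=2$. We replace (A2) by a weaker assumption.

- **(A2′)** Each robot $i$ has a path from its start to its target such that every point $x$ on it satisfies $B(x,r_i)\subseteq\mathcal W$, and also satisfies $B(x,2r_i)\subseteq\mathcal W$ if this ball contains the start or target center of a strictly smaller robot.

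For equal radii this asks for no clearance along the paths.

The following retraction extends the radial retraction of [17]. As in [11], it also moves robots that are not in the mover's way. Scale so that the mover has radius 1. Let $x$ be a point of its path, and let $M=B(x,2)$. For a waiting robot $j$ with area $A_j=B(c_j,2r_j)$, write $c_j=x+a_ju_j$, where $a_j\geqslant0$ and $\|u_j\|=1$. If $a_j=0$, then $u_j$ may be any unit vector.

**Definition 2.** *Let*
$$b_j=\max\{2,\;a_j+2r_j\},\qquad p_j=x+b_ju_j .$$
*The* retraction point *of robot $j$ is $\rho_j=(c_j+p_j)/2$. The robot is* inner *if $a_j+2r_j<2$, and* outer *otherwise.*

At $\rho_j$ the robot occupies $(A_j+p_j)/2$. An outer robot has $p_j\in A_j$, so it stays in $A_j$. An inner robot has $A_j\subseteq M$ and $p_j\in M$, so it stays in $M$. In that case $r_j<1$ and $c_j\in M$, so $M\subseteq\mathcal W$ by (A2′).

**Lemma 3.** *For distinct waiting robots, $\|\rho_j-\rho_k\|\geqslant r_j+r_k$.*

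*Proof.* Let $f$ be a linear functional of norm 1 with $f(c_j-c_k)=\|c_j-c_k\|\geqslant2r_j+2r_k$. It suffices to show that $f(p_j)\geqslant f(p_k)$. This claim is unchanged when we exchange $j$ and $k$ and negate $f$.

First we show that $f(u_j)\geqslant f(u_k)$. By the same symmetry, we may assume for this step that $a_j\geqslant a_k$. If $a_k=0$, then $f(u_j)=1$. Otherwise we use
$$a_k\big(f(u_j)-f(u_k)\big)=\|c_j-c_k\|-(a_j-a_k)f(u_j)\geqslant0 .$$

If both robots are inner, then $p_j-p_k=2(u_j-u_k)$, and we are done. If both are outer, then
$$f(p_j)\geqslant f(c_j)-2r_j\geqslant f(c_k)+2r_k\geqslant f(p_k).$$
In the remaining case we may assume that $j$ is inner and $k$ is outer. If $f(u_j)\geqslant0$, then $f(p_j)\geqslant f(c_j)\geqslant f(c_k)+2r_k\geqslant f(p_k)$. If $f(u_j)<0$, then $f(u_k)<0$ as well, and $b_kf(u_k)\leqslant2f(u_k)\leqslant2f(u_j)=b_jf(u_j)$. ∎

Next we place the mover. Since $\|\rho_j-x\|=\max\{1+a_j/2,\;a_j+r_j\}$, a mover centered at $x$ would penetrate robot $j$ to the depth
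$$\sigma_j=\max\big\{0,\ \min\{r_j-a_j/2,\ 1-a_j\}\big\}.$$
If $\sigma_j>0$, then $x\in\operatorname{int}A_j$, so this happens for at most one $j$. We center the mover at
$$y=x-\sum_j\sigma_ju_j .$$
The retraction points are still taken with respect to $x$.

**Lemma 4.** *The ball $B(y,1)$ lies in $\mathcal W$ and overlaps no retracted robot.*

*Proof.* This is clear if all $\sigma_j$ vanish, so suppose that $\sigma_e>0$. Then $\|\rho_e-y\|=\|\rho_e-x\|+\sigma_e=1+r_e$. For $j\ne e$ we have $a_j+a_e\geqslant\|c_j-c_e\|\geqslant2r_j+2r_e$, and hence $a_j/2\geqslant r_j+\sigma_e$. Therefore
$$\|\rho_j-y\|\geqslant1+a_j/2-\sigma_e\geqslant1+r_j .$$
Finally, $\|y-x\|\leqslant\|y-c_e\|=a_e+\sigma_e\leqslant1$. If $r_e\geqslant1$, then the mover lies in $A_e$. If $r_e<1$, then it lies in $M$, and $M\subseteq\mathcal W$ because $c_e\in M$. ∎

**Theorem 2.** *For translating balls of arbitrary radii in $\mathbb R^d$, in the Euclidean or a polyhedral norm, (A1) with $\lambda=2$ and (A2′) guarantee a solution. For fixed $d\geqslant2$ it can be computed in polynomial time. For Euclidean balls and for cubes, no $\lambda<2$ guarantees a solution, even if each inflated robot can reach its target when it is alone.*

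*Proof.* We move the robots one at a time. At both ends of the mover's path, $M$ overlaps no $A_j$, so all waiting robots are outer and $y=x$. There the waiting robots slide inside their areas, to or from their retraction points.

In between, the robots follow $\rho_j$ and $y$. These depend continuously on $x$, except at the finitely many moments when $x=c_j$ for some $j$. At such a moment $u_j$ has one-sided limits, because the path is semi-algebraic. We hold $x$ still and turn $u_j$ from one limit to the other along the unit sphere. Lemmas 3 and 4 hold for every choice of $u_j$, so the motion is collision-free. The running time is bounded as in Theorem 1.

For $\lambda<2$ we use the familiar corridor example (see [11]). Take a long polyhedral tube that admits a ball of radius $\lambda$ and lies in a tube of radius less than 2. Two balls of radius 1 cannot change their order along it. ∎

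## 5 The Case of Fat Robots

A body is *$\alpha$-fat* if, for some $r$, it contains a Euclidean ball of radius $r$ and lies in one of radius $\alpha r$. For such robots, whatever their sizes, starts may overlap targets.

**Theorem 3.** *Given any instance whose robots are $\alpha$-fat convex polytopes, one can in polynomial time either report correctly that it has no solution, or compute a solution for the robots shrunk by $8\alpha\sqrt d\,(2d+6)$. For Euclidean balls of arbitrary radii, the factor $16\sqrt d$ suffices.*

*Proof.* We may assume that each robot can reach its target alone. Let $\mu=8\alpha\sqrt d$. In each of the $2m$ bodies $s_i(R_i)$ and $t_i(R_i)$, choose a dyadic cube $Q$ of side at least $r/(2\sqrt d)$, where $r$ is the inradius of the body. The robot shrunk by $\mu$ fits, without turning, in the concentric cube of half the side. Let $\hat Q$ be the largest chosen cube that contains $Q$. Distinct cubes $\hat Q$ do not overlap, since dyadic cubes that overlap are nested.

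Starting from the start placements, slide each shrunk robot, inside $s_i(R_i)$, into the concentric half of its cube $Q$. Then contract all start cubes simultaneously, each toward the corner of its $\hat Q$ with the smallest coordinates, with a ratio that decreases from $1$ to $1/2$. Each robot translates with the center of its cube, and so stays inside it. The cubes remain in $\mathcal W$ and never overlap.

Do the same from the target placements, using the opposite corners. The $2m$ contracted cubes do not overlap, so the resulting placements form a separated instance for the robots shrunk by $\mu$. In this instance each robot can reach its target alone, by going back to its original start, along its original path, and on to its new target.

Theorem 1, or Theorem 2 for balls, solves this instance after a further shrinking by $2d+6$, or by $2$. We precede that solution by the contraction of the starts, and follow it by the reversed contraction of the targets. ∎

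## 6 Planning for Shrunk Robots is PSPACE-Hard in General

We show that in Corollary 2, unless P = PSPACE, separation cannot be dropped and the factor cannot be brought below 2. The robots are rectangles, and they are shrunk about their centers.

**Theorem 4.** *Let $c\geqslant1$ be a constant. For rectangular robots among polygonal obstacles in the plane, it is PSPACE-hard to distinguish instances that have a solution by translations from instances that have no solution, even with rotations, after shrinking by $c$. If $c<2$, this holds already for separated instances.*

### 6.1 Problem Definition

A *system* has variables $v=1,\dots,\nu$, where $v$ takes values in $\{1,\dots,k_v\}$ and $k_v\leqslant3$. It also has a list of *forbidden pairs* $\{(v,a),(v',a')\}$ with $v\neq v'$. An assignment is *legal* if it contains no forbidden pair.

**Lemma 5.** *Given a system and two legal assignments, it is PSPACE-hard to distinguish the following cases.*

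- *Yes: they are joined through legal assignments by steps that change one variable by $\pm1$.*
- *No: they are not joined even by steps that change one variable arbitrarily.*

*Proof.* Gopalan et al. [12] proved that it is PSPACE-complete to decide whether two satisfying assignments of a 3-CNF formula are joined through satisfying assignments by flips of single variables. We may assume that no clause contains complementary literals.

Keep the Boolean variables. For each clause $\ell_1\vee\ell_2\vee\ell_3$, add two variables whose values are named, in order, $(\ell_1,\text{idle},\ell_2)$ and $(\ell_2,\text{idle},\ell_3)$. Forbid both to be idle, and forbid a value named $\ell$ together with the truth value that falsifies $\ell$. The legal assignments project onto the satisfying ones. Extend the two given assignments legally. Any walk between the extensions projects to a walk between the originals.

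Conversely, for a fixed satisfying assignment, the legal choices for one clause are joined by $\pm1$ steps. If only one of its two variables has a true literal available, then $\ell_2$ is false and the choice is unique. Otherwise either variable can pass through idle while the other rests on a true literal. When a flip keeps the formula satisfied, each clause has a literal that is true both before and after the flip. We let each clause use only that literal, and then flip. ∎

### 6.2 Hardness for Every Constant

We may assume that $c$ is an integer. Let $q=8c$, and fix an integer $K>2q\ln(9c)$. Each robot is assigned a segment, its *track*, and a thin region along it, its *slot*. The workspace is the union of the slots. All robots have a small width $w$, which is chosen last.

***Variables.*** Variable $v$ owns the *column* $[v,v+\varepsilon]\times[10v^2,10v^2+4]$, where $\varepsilon\leqslant1/(100\nu)$ is fixed below. We measure heights in a column from its bottom. A line that meets two columns has slope at most $30\nu$. By the convexity of $10v^2$, no line meets three columns.

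For $0\leqslant i\leqslant K$, the *intervals of level $i$* are the $q^i$ equal parts of $[v,v+\varepsilon]$. Through the midpoint of each interval of level $K$ runs a vertical track, from height $0$ to height $k_v$. Its slot has width $w$ and holds one robot of length 1, called a *bolt*. The *zone* of the value $a$ is the range of heights $[a-1,a]$. We encode this value by placing all bolts of $v$ in its zone. Each zone is divided into $3c$ equal horizontal *bands*.

***Forbidden pairs.*** For each forbidden pair $\{(v,a),(v',a')\}$ we create one *crowd* for each choice of

- intervals $I$ of $v$ and $I'$ of $v'$ of a common level $i<K$, and
- a band in the zone of $(v,a)$ and a band in the zone of $(v',a')$.

The crowd has two *ports*, one over the midpoint of $I$ and one over the midpoint of $I'$. Each lies in the middle third of the chosen band. We keep the heights of all ports in a column at least $\eta$ apart, where $\eta\leqslant1/(9c)$ is inverse polynomial, and we set $\varepsilon=\eta/(100\nu)$.

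The track of the crowd is the segment through its ports whose horizontal projection is the convex hull of $I\cup I'$. Within a column, its line stays within $0.3\eta$ of the height of the port. So there it stays in its band and meets no track of another crowd. All tracks lie on distinct lines.

Let $L$ be the length of the track, and let $\sigma$ be the common length of its parts over $I$ and over $I'$. The crowd consists of $N=\lceil2c^2L/\sigma\rceil+1$ robots of size $\sigma\times w$. Its slot is the union of an $L\times w$ rectangle, the *lane*, and two $\sigma\times Nw$ rectangles, the *rooms*. They stand on the same side of the track, the lane on the whole track and the rooms on its two end parts. The crowd exactly fills either room. We number its robots from the lane outward in one room, and in the opposite order in the other. To make the coordinates rational, we may adjust $w$ slightly for each crowd.

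***Start and target.*** These encode the two given assignments, with every crowd in a room whose zone holds no bolts. Such a room exists because the assignments are legal. Since $c$ is constant, the number of robots is polynomial.

In the yes case there is a solution. Suppose that $v$ is to change to an adjacent value $a$. Each crowd that sits in the zone of $(v,a)$ has its other room in a zone without bolts, because the new assignment is legal. Its whole slot is therefore free of other robots. We transfer the crowd through its lane, one robot at a time, and this reverses its order as required. When all these crowds have left, the bolts slide to the new zone. After the last step, any crowd that is in the wrong room has both of its zones free of bolts, and we transfer it as well.

For the no case, we first show that shrinking does not let the robots escape. In the estimates below $w$ tends to zero, while the tracks and the crowd sizes are fixed. The hidden constants depend only on $c$, the crowd sizes, and the number, lengths, distances and angles of the tracks. They are at most exponential in the input size, so some $w$ with polynomially many bits is small enough.

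**Lemma 6.** *In any collision-free motion of the shrunk robots from the start, each robot stays within $O(w)$ of the line of its track, and all but an $O(w)$ fraction of its area lies in its slot.*

*Proof.* The long axis of the robot is covered by the $O(w)$-neighborhoods of the tracks. One of these convex sets contains a fixed fraction of the axis, so the whole robot is within $O(w)$ of the corresponding line. For small $w$ this cannot hold for two distinct lines at once. By continuity, the line never changes. The other slots meet the $O(w)$-neighborhood of this line in total area $O(w^2)$, while the area of the robot is $\Theta(w)$. ∎

At a given moment, call a value *active* if at least a third of the bolts of its variable have their centers in its (closed) zone. By Lemma 6, every variable has an active value.

**Lemma 7.** *The two values of a forbidden pair are never active together.*

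*Proof.* For an active value, some band of its zone contains the centers of at least a $1/(9c)$ fraction of the bolts. Mark these bolts. Each has length $1/c$, three times the height of the band, so it crosses the band completely.

Call an interval *marked* if the track of a marked bolt passes through it, and *full* if all its $q$ children are marked. The fraction of marked intervals never grows from one level to the next. It is multiplied by at most $1-1/q$ after a level with no full interval. At level $K$ it is at least $1/(9c)$. Hence at most $q\ln(9c)<K/2$ of the levels $0,\dots,K-1$ have no full interval.

If both values of a forbidden pair are active, they therefore have full intervals $I$ and $I'$ of a common level. Consider the crowd of these intervals and of the two bands. A robot of this crowd cannot cross a marked bolt. Its horizontal projection has length $|I|/c\pm O(w)$, whereas consecutive marked tracks over $I$ are less than $2|I|/q=|I|/(4c)$ apart. So the robot lies on one side of all the marked bolts over $I$. Its projection then meets $I$ in length at most $|I|/q+O(w)$, which is a $1/8+O(w)$ fraction of the projection. The same holds for $I'$.

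By Lemma 6, each robot of the crowd thus has at least half of its area $\sigma w/c^2$ in the lane. The lane has area $Lw$, so $N\leqslant2c^2L/\sigma$. This is a contradiction. ∎

*Proof of the first part of Theorem 4.* It remains to show that a solution for the shrunk robots excludes the no case. By Lemma 7, at each moment all assignments composed of active values are legal. They lie in one component of the graph of legal assignments under changes of single variables.

Being active is a closed condition, so every value that is active sufficiently near a given moment is active at that moment. The component is therefore locally constant in time, and hence constant. At the beginning and at the end, the active values are exactly those of the two given assignments. So these assignments are joined. ∎

### 6.3 Separated Instances

*Proof of the second part of Theorem 4.* We may assume that $c\in(1,2)$ is rational. Choose a rational $\theta>0$ with $(2-4\theta)/c>1+4\theta$. Add to the system a last variable $z$, with values $1$ and $2$ and initial value $1$. Forbid $z=2$ together with every value that disagrees with the second assignment.

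Each variable now has a single bolt, of length $2-4\theta$. Its track runs along the middle of the column, from height $0$ to height $k_v+1$. The value $a$ is encoded by centering the bolt at height $a$.

Each forbidden pair has a single crowd. Its intervals $I$ and $I'$ span the two columns, and its ports are within $\theta/2$ of the heights $a$ and $a'$. We take $\eta\leqslant\theta$ and
$$N>\frac{4c^2L}{(2-c)\,\sigma}.$$
A bolt centered at height $a$ avoids the slots attached to the other values of its variable. So $\pm1$ steps are simulated as before.

The start encodes the first assignment, and the target of every bolt and every crowd robot equals its start. We add one more robot, the *messenger*, of size $\varepsilon\times w$. Its slot is horizontal, has length $3\varepsilon$, and is centered on the track of $z$ at height 1. The messenger must go from one end of its slot to the other. The instance is separated.

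In the yes case, we reach the second assignment, set $z=2$, let the messenger pass, and undo all the other moves.

Conversely, consider a solution for the shrunk robots. Lemma 6 applies unchanged. Call the value $a$ active if the center of the bolt is within $1/2$ of height $a$. A shrunk bolt is longer than $1+4\theta$. So some value is always active, and the bolt covers all heights within $2\theta$ of an active value.

If both values of a forbidden pair are active, no robot of its crowd can cross either bolt. Its projection, of length $|I|/c\pm O(w)$, then meets $I\cup I'$ in length at most $|I|/2+O(w)$. So at least a $(2-c)/4$ fraction of its area lies in the lane, which contradicts the choice of $N$.

As before, all assignments composed of active values therefore lie in the component of the first assignment. When the center of the messenger crosses the track of $z$, the value $z=1$ is not active, so $z=2$ is. A legal assignment with $z=2$ agrees with the second assignment. Dropping $z$ shows that we are not in the no case. ∎

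## 7 Conclusions and Further Research

On separated instances, shrinking by a constant factor reduces planning for many convex polyhedral robots to planning for each of them alone. Unless P = PSPACE, the best factor achievable in polynomial time lies between 2 and 10 for convex polygons, and between 2 and 8 for rectangles. We do not know its exact value. We also leave open the correct dependence on $d$ for robots that are not centrally symmetric.

Our solutions may carry a small robot far from its revolving area, and may do so many times. It would be interesting to find conditions under which the total path length can be approximated for mixed fleets, as it can for unit discs [4].
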